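# Inference under Arbitrary Side Information: The Exact Price of the Leading Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral algorithm discards all of a matrix except its leading eigenvectors. Its optimality is usually proved for one task and one kind of side information at a time, as in Gaudio and Joshi (2024). We determine what is lost for all tasks at once. In the spiked Wigner model, the leading eigenvector at signal strength $\lambda+1+\epsilon$ can simulate the entire matrix at strength $\lambda$. Any task solvable with high probability from that matrix is therefore solvable from the eigenvector, under every prior and all side information. The constant $1$ is optimal for every $\lambda$. The same argument gives the exact number of extra samples with which the first principal component replaces a whole data set. For stochastic block models with $K$ communities, logarithmic degrees and an invertible connectivity matrix, the top $K$ eigenpairs simulate the whole graph at any smaller density. Hence every recovery threshold, under arbitrarily dependent side information, is the same for the eigenpairs as for the graph.

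## 1 Introduction

We observe a symmetric matrix $A$ whose expectation has low rank and encodes a hidden signal. The signal is a unit vector in the spiked Wigner model, and a partition of $[n]$ in the stochastic block model (SBM). We may also observe side information $y$. A spectral algorithm computes the leading eigenvectors of $A$ and makes no further use of the matrix.

Gaudio and Joshi (2024) gave such an algorithm for exact recovery of two communities, when $y$ consists of conditionally independent node attributes. They also sought a common reason for the optimality of spectral methods. Their answer is that the eigenvectors approximate the scores of a *genie*, who classifies each vertex knowing all the other labels.

This answer applies when the vertices can be decided one at a time. It does not cover:

1. **Joint measurements,** such as parity checks or pooled counts of the labels.
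2. **Dependent covariates,** such as features that share an unknown high-dimensional parameter.
3. **Structured signals,** such as a spike drawn from a code or a generative model.

In this generality there is no threshold formula for an algorithm to match. We therefore compare the observations directly.

> *Question 1: Can the leading eigenvectors do everything that the matrix can?*
>
> *Question 2: If they need a stronger signal to do so, exactly how much stronger?*

**Background on spectral optimality.** Abbe, Fan, Wang and Zhong (2020) proved that one eigenvector attains the exact recovery threshold of the symmetric SBM. Dhara et al. (2023) and Gaudio and Liu (2024) treated censored and labeled models. Zhou (2026) came within a constant factor of the genie's misclassification rate using regularized eigenpairs and degrees. Perry et al. (2018) studied the priors for which the top eigenvalue is optimal for detection. For i.i.d. priors, the limiting mutual information of a spiked matrix is given by a scalar Gaussian channel (Lelarge and Miolane, 2019). Each of these results concerns a particular task or functional.

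For independent node attributes, the guarantee of Gaudio and Joshi holds under the Chernoff condition of Dreveton et al. (2023). Asadi et al. (2026) showed that this condition is not always necessary. Our results do not refer to any threshold formula.

### 1.1 Our Contribution

**The price of the eigenvector is one.** We give a randomized map that turns the leading eigenvector at strength $\lambda+1+\epsilon$ into a spiked Wigner matrix of strength $\lambda$ with the same unknown spike. No such map exists at $\lambda+1-\epsilon$. The obstruction lies at the *bottom* of the spectrum: the bottom eigenvectors are more nearly orthogonal to the spike than any subspace of equal dimension computed from the top one.

**The price of principal component analysis.** We find the corresponding sharp constant, measured in samples, for the spiked covariance model.

**Eigenpairs suffice for block models.** With logarithmic degrees, an arbitrarily small relative increase in density makes the top $K$ eigenpairs as informative as the graph. Repeated eigenvalues are allowed.

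**Earlier ideas that we use.** The comparison of experiments is due to Blackwell (1953) and Le Cam (1964). For its use in reductions between planted problems, see Brennan et al. (2018) and Bresler and Harbuzova (2025). We linearize a quadratic likelihood by the Hubbard–Stratonovich transform with a spectral shift, as in Bauerschmidt and Bodineau (2019). The Poisson description of the genie comes from Abbe and Sandon (2015), and our entrywise bounds follow the leave-one-out method of Abbe et al. (2020). Lemma B.1 is an elementary relative of results of Stam (1978) and Han and Niles-Weed (2024).

**Organization.** Section 2 defines the models, and Section 3 states the theorems. Sections 4 and 5 describe the two halves of the simulation, which meet at the genie. Section 6 lists open problems. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Models

Model parameters are known, and "w.h.p." means with probability $1-o(1)$. In the two Gaussian models, the signal is a unit vector $v\in\mathbb R^n$ with an arbitrary prior.

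**Definition 2.1 (Spiked Wigner).** Let $W$ be a symmetric matrix with density proportional to $e^{-n\|W\|_F^2/4}$.

- $\mathsf{Mat}(\lambda)$ is the matrix $A=\lambda vv^\top+W$.
- $\mathsf{Eig}(\lambda)$ is its top unit eigenvector, with a uniformly random sign.
- $\mathsf{Gen}(s)$ is the vector $\pm\sqrt{sn}\,v+g$, where $g\sim N(0,I_n)$ and the sign is uniform and hidden.

The case $v\in\{\pm n^{-1/2}\}^n$ is $\mathbb Z_2$-synchronization. There exact recovery occurs at $\lambda\asymp\sqrt{\log n}$, and the genie's statistic for one vertex is essentially a coordinate of $\mathsf{Gen}(\lambda^2)$.

**Definition 2.2 (Spiked covariance).** Fix $\beta>0$. $\mathsf{Data}(\alpha)$ consists of $N=\lfloor\alpha n\rfloor$ independent samples from $N(0,I_n+\beta vv^\top)$. $\mathsf{PCA}(\alpha)$ is the top unit eigenvector of their sample covariance $\hat\Sigma$, with a uniformly random sign.

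**Definition 2.3 (SBM).** Fix $K\ge2$, a positive probability vector $\pi$ on $[K]$, and an invertible symmetric $K\times K$ matrix $B$ with positive entries. The signal $\sigma\in[K]^n$ has i.i.d. entries with law $\pi$. Put $d_a=(\pi_cB_{ac})_{c\in[K]}$, and let $\mathrm{Aut}$ be the group of permutations of $[K]$ that preserve $\pi$ and $B$.

- $\mathsf{Graph}(t)$ is the adjacency matrix $A$ of a graph with independent edges of probability $tB_{\sigma_i\sigma_j}\log n/n$.
- $\mathsf{Spec}(t)$ is $\hat A=\sum_{k\le K}\lambda_ku_ku_k^\top$, formed from the $K$ eigenpairs of $A$ of largest modulus.
- $\mathsf{Poi}(t)$ is the *genie channel*. Given a hidden uniform $\tau\in\mathrm{Aut}$, vertex $i$ independently receives $K$ independent Poisson counts with mean vector $t\,d_{\tau(\sigma_i)}\log n$.

### 2.2 Simulation

**Definition 2.4.** Let $\mathcal E$ and $\mathcal F$ be observations of a signal $\theta$. We write $\mathcal E\succeq\mathcal F$ if there are randomized maps $\Phi_n$, with no access to $\theta$, such that the laws of $(\theta,\Phi_n(\mathcal E))$ and $(\theta,\mathcal F)$ are at total variation distance $o(1)$.

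We write $\mathcal E\succeq_c\mathcal F$ if the first law can be made contiguous to the second. That is, events of probability $o(1)$ under the second have probability $o(1)$ under the first. In the Gaussian models, the same maps must work for all priors.

*Side information* is any random variable $y$ that is conditionally independent of the observation given $\theta$. Its law may depend on the whole of $\theta$ in any way. A *task* specifies side information and a set of correct answers for each $(\theta,y)$.

**Lemma 2.5.** *If $\mathcal E\succeq_c\mathcal F$, every task solvable w.h.p. from $(\mathcal F,y)$ is solvable w.h.p. from $(\mathcal E,y)$. If $\mathcal E\succeq\mathcal F$, then for every loss with values in $[0,1]$, the optimal risk from $(\mathcal E,y)$ is at most that from $(\mathcal F,y)$ plus $o(1)$.*

*Proof.* Run the rule for $\mathcal F$ on $(\Phi_n(\mathcal E),y)$. Drawing $y$ and running the rule applies the same Markov kernel to both laws. Kernels preserve contiguity and do not increase total variation. ∎

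## 3 Main Results

**Theorem 1 (Spiked Wigner).** *Let $\lambda>0$ be fixed, or let $\lambda\to\infty$ with $\lambda=n^{o(1)}$. Fix $0<\epsilon<\min\{1,\lambda\}$.*

*(a) $\mathsf{Eig}(\lambda+1+\epsilon)\succeq_c\mathsf{Mat}(\lambda)$. If $\lambda\to\infty$, this holds with $\succeq$.*

*(b) Under the uniform prior, some task is solvable w.h.p. from $\mathsf{Mat}(\lambda)$, while every rule based on $\mathsf{Eig}(\lambda+1-\epsilon)$ succeeds with probability $o(1)$.*

*Both parts remain true when $\mathsf{Eig}(\mu)$ is replaced by $\mathsf{Gen}(\mu^2-1)$.*

**Theorem 2 (Principal components).** *Fix $\alpha,\beta>0$, and let*
$$\alpha^*=\alpha+\frac1{\beta^2}+\frac{\alpha-(\sqrt\alpha-1)_+^2}{\beta}.$$
*If $\alpha'>\alpha^*$, then $\mathsf{PCA}(\alpha')\succeq_c\mathsf{Data}(\alpha)$. If $\beta^{-2}<\alpha'<\alpha^*$, then under the uniform prior some task is solvable w.h.p. from $\mathsf{Data}(\alpha)$, but only with probability $o(1)$ from $\mathsf{PCA}(\alpha')$.*

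**Theorem 3 (SBM).** *For all fixed $t>s>0$, we have $\mathsf{Spec}(t)\succeq\mathsf{Graph}(s)$.*

Since $\mathsf{Spec}(t)$ is a function of $\mathsf{Graph}(t)$, Lemma 2.5 gives the following.

**Corollary 3.1.** *For every task in the SBM, with arbitrary side information, the infimum of the densities $t$ at which it is solvable w.h.p. is the same for $(\hat A,y)$ as for $(A,y)$.*

These are statements about information. They do not promise a fast decoder for every task, since arbitrary side information includes the decoding of arbitrary codes.

## 4 From the Genie to the Matrix

The two Gaussian models share the following structure.

**Definition 4.1.** An observation $\mathcal D$ is *quadratic of level $\Lambda$* if it satisfies three conditions.

1. Its density is $p_0(\mathcal D)\exp(\frac n2v^\top Jv)$, where $p_0$ does not depend on $v$ and $J=J(\mathcal D)$ is symmetric. For orthogonal $O$, the law of $J$ at $Ov$ is the law of $OJO^\top$ at $v$.
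2. W.h.p. $\|J\|\le n^{o(1)}$. There is a deterministic $j_-$ such that $1+v^\top Jv-j_-=\Lambda^2+o_P(1)$, and $\liminf\Lambda>1$.
3. For each $\delta>0$ there is $c_\delta>0$ such that, w.h.p., $J$ has no eigenvalue below $j_--\delta\Lambda$ and at least $c_\delta n$ eigenvalues below $j_-+\delta\Lambda$.

By the semicircle and Marchenko–Pastur laws, and convergence of the smallest eigenvalue to the edge, both models qualify:

| Observation | $J$ | $j_-$ | $\Lambda^2$ |
|---|---|---|---|
| $\mathsf{Mat}(\lambda)$ | $\lambda A$ | $-2\lambda$ | $(\lambda+1)^2$ |
| $\mathsf{Data}(\alpha)$ | $\frac{N\beta}{n(1+\beta)}\hat\Sigma$ | $\frac{\beta}{1+\beta}(\sqrt\alpha-1)_+^2$ | $1+\alpha\beta-j_-$ |

One estimate drives both the simulation and the lower bound.

**Lemma 4.2.** *Let $v$ have density $p\propto\exp(\frac n2v^\top Jv)$ on the sphere. Let $F$ be symmetric and commute with $J$, and put*
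$$Y=(1+v^\top Jv)\,v^\top Fv-v^\top FJv-\tfrac1n\operatorname{tr}F .$$
*Then $\mathbb EY^2\le C\|F\|^2(1+\|J\|)/n$.*

*Proof.* The tangent field $V=Fv-(v^\top Fv)v$ has divergence $\operatorname{tr}F-n\,v^\top Fv$ on the sphere. Hence $\operatorname{div}(pV)=-nYp$. Integration by parts gives $n\,\mathbb EY^2=\mathbb E\langle V,\nabla Y\rangle\le C\|F\|^2(1+\|J\|)$. ∎

We apply this lemma to the posterior under the uniform prior. The quantities involved are rotation invariant, so the conclusions hold under every prior.

For $\nu>1$, let $\mathsf{vMF}(\nu)$ be a unit vector $w$ with density proportional to $\exp(n\nu\sqrt{\nu^2-1}\,\langle w,v\rangle)$. This von Mises–Fisher law is the spherical form of the genie channel.

**Lemma 4.3.** *Let $\mathcal D$ be quadratic of level $\Lambda$, and fix $\delta>0$. There is a random $\nu$, independent of $v$ and w.h.p. in $[\Lambda,\Lambda+\delta]$, such that $(\nu,\mathsf{vMF}(\nu))\succeq\mathcal D$.*

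*Proof.* Put $F=J-(j_--\delta\Lambda)I$. Condition $\mathcal D$ on the event $\mathcal G$ that all eigenvalues of $F$ are at least $\delta\Lambda/2$. The probability of $\mathcal G$ is $1-o(1)$ and does not depend on $v$.

Given $(v,\mathcal D)$, draw $h\sim N(nFv,nF)$. Let $\phi_{nF}$ be the density of $N(0,nF)$. The joint density of $(\mathcal D,h)$ is proportional to
$$p_0(\mathcal D)\mathbf 1_{\mathcal G}\,\phi_{nF}(h)\exp\Big(\langle h,v\rangle+\tfrac n2v^\top(J-F)v\Big).$$
The quadratic term is constant because $\|v\|=1$. So the law of $\mathcal D$ given $h$ does not depend on $v$, and $h$ simulates $\mathcal D$.

The density of $h$ has the form $r(h)e^{\langle h,v\rangle}$, and $r$ is radial by equivariance. Define $\nu>1$ by $\|h\|=n\nu\sqrt{\nu^2-1}$. Then $\nu$ is independent of $v$, and $h/\|h\|$ has law $\mathsf{vMF}(\nu)$ given $\nu$. Finally, Lemma 4.2 gives
$$\nu^2(\nu^2-1)=\|Fv\|^2+\tfrac1n\operatorname{tr}F+o_P(1)=(1+v^\top Fv)\,v^\top Fv+o_P(1).$$
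Thus $\nu^2=1+v^\top Fv+o_P(1)=\Lambda^2+\delta\Lambda+o_P(1)$. ∎

**Remark 4.4 (Runtime).** For $\mathsf{Mat}(\lambda)$, the negative log-density of $A$ given $h$ is, up to a constant,
$$\tfrac n4\|A\|_F^2+\tfrac12\log\det F+\tfrac1{2n}h^\top F^{-1}h$$
on the convex set $\mathcal G$. The last term is convex, and the Hessian of the middle term is at least $-2/\delta^2$. The law is therefore strongly log-concave for large $n$, so polynomial-time samplers apply (Lovász and Vempala, 2006).

In the SBM, the same transform makes the posterior close to a product measure. Appendix D.2 deduces the following intermediate step.

**Proposition 4.5.** *For $t>s>0$, we have $\mathsf{Poi}(t)\succeq\mathsf{Graph}(s)$.*

## 5 From Eigenvectors to the Genie

### 5.1 Gaussian models

Write $m_\mu=\sqrt{1-\mu^{-2}}$. Throughout, either $\mu$ converges to a limit above $1$, or $\mu\to\infty$ with $\mu=n^{o(1)}$.

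**Definition 5.1.** A random unit vector $u$ has *strength $\mu$* if its law given $v$ is rotation equivariant and
$$\langle u,v\rangle=m_\mu+\frac{\xi_n}{\mu^2\sqrt{2n}},$$
where $\xi_n$ is tight, and converges in law to $N(0,1)$ if $\mu\to\infty$.

The next three lemmas are proved in Appendix A.

**Lemma 5.2.** *Up to an independent uniform sign, $\mathsf{Eig}(\mu)$ and the direction of $\mathsf{Gen}(\mu^2-1)$ have strength $\mu$. If $\alpha'\beta^2>1$, then $\mathsf{PCA}(\alpha')$ has, up to such a sign, a strength $\mu$ with $\mu^2\to\beta(\alpha'\beta+1)/(1+\beta)$.*

**Lemma 5.3.** *Let $u$ have strength $\mu$. Let $\nu$ be independent of $(v,u)$, with $\nu\ge1+c$ and $c\le\mu-\nu\le1/c$ w.h.p., for a constant $c>0$. Then $u\succeq_c(\nu,\mathsf{vMF}(\nu))$. If $\mu\to\infty$, this holds with $\succeq$.*

**Lemma 5.4.** *Let $v$ be uniform and let $\mathcal D$ be quadratic of level $\Lambda$. Let $u$ have strength $\mu\le\Lambda-2\delta$ for a constant $\delta>0$, and put $k=\lfloor c_\delta n\rfloor$. Consider the task of finding an orthogonal projection $P$ of rank $k$ with*
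$$\|Pv\|^2\le\frac{k}{n(\Lambda-\delta)^2}.$$
*The projection onto the bottom $k$ eigenvectors of $J$ succeeds w.h.p. Every rule based on $u$, or on $\mathsf{Gen}(\mu^2-1)$, fails w.h.p.*

*Proof of Theorems 1 and 2.* In Theorem 1 we have $\mu-\Lambda=\pm\epsilon$. In Theorem 2, the equation $\beta(\alpha'\beta+1)/(1+\beta)=1+\alpha\beta-j_-$ is solved by $\alpha'=\alpha^*$. So $\mu-\Lambda$ converges to a limit with the sign of $\alpha'-\alpha^*$.

If the limit is positive, compose Lemma 5.3 with Lemma 4.3, taking $\delta$ small. The hidden sign is harmless, because $\mathcal D$ has the same law at $v$ and $-v$. If the limit is negative, apply Lemma 5.4. ∎

### 5.2 Block models

Entrywise analysis shows that suitable coordinates of $\hat A$ are within $o(\log n)$ of the genie's counts. Simulation requires more, because these coordinates are dependent. We prove that their histogram fluctuates little more than that of independent samples, even in its rare cells. We then add noise that hides the remaining dependence and gives the desired marginals.

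**Algorithm 1 (Informal sketch).** The input is $\hat A$.

1. Cluster the rows of the eigenvector matrix and name the clusters.
2. Calibrate the eigenvector coordinates by a $K\times K$ change of basis.
3. Round each row at random to a finite grid, and pass it through the kernel of Lemma B.2.

Appendix D.1 makes these steps precise and proves the following.

**Proposition 5.5.** *For $t>s>0$, we have $\mathsf{Spec}(t)\succeq\mathsf{Poi}(s)$.*

*Proof of Theorem 3.* Propositions 5.5 and 4.5 give $\mathsf{Spec}(t)\succeq\mathsf{Poi}(\frac{s+t}2)\succeq\mathsf{Graph}(s)$. ∎

## 6 Discussion and Future Work

In the models above, the optimality of eigenvectors does not depend on the task: they simulate the genie, and the genie simulates the matrix. Several questions remain.

- **Total variation at bounded strength.** For fixed $\lambda$, Theorem 1 gives the sharp constant for tasks solved w.h.p. We do not determine the constant for simulation in total variation.
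- **Particular priors.** The price $1$ is attained by the uniform prior on the sphere. What is the price for the uniform prior on the hypercube?
- **Other block models.** Theorem 3 does not cover singular $B$ or sublogarithmic degrees, and it does not say how fast $t-s$ may tend to zero.

## A Proofs for the Gaussian Models

**Proof of Lemma 5.2.** Let $\Theta$ be the angle between $u$ and $v$. By a Taylor expansion, it suffices to show that
$$(\mu^2-1)\tan^2\Theta=1+\sqrt{2/n}\,\xi_n$$
with $\xi_n$ as in Definition 5.1. Take $v=e_1$. For $\mathsf{Gen}(\mu^2-1)$, this follows from $\tan^2\Theta=\chi^2_{n-1}/(\sqrt{n(\mu^2-1)}+g_1)^2$.

For $\mathsf{Eig}(\mu)$, let $W'$ be $W$ without its first row and column. Let $b\sim N(0,I_{n-1}/n)$ be the off-diagonal part of the first column. W.h.p. $\|W'\|\le2+o(1)$, and the spectral distribution of $W'$ is within Kolmogorov distance $n^{-2/3}$ of the semicircle law (Erdős, Yau and Yin, 2012). At $z_*=\mu+1/\mu$, the semicircle integrals of $(z_*-x)^{-1}$ and $(z_*-x)^{-2}$ are $1/\mu$ and $1/(\mu^2-1)$.

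The top eigenvalue $\lambda_1$ of $A$ is the root, above the spectrum of $W'$, of
$$f(z)=z-\mu-W_{11}-b^\top(z-W')^{-1}b.$$
Since $f'\ge1$ and $f(z_*)=O_P(n^{-1/2})$, we have $\lambda_1=z_*+O_P(n^{-1/2})$. The eigenvector is proportional to $(1,(\lambda_1-W')^{-1}b)$, so
$$\tan^2\Theta=b^\top(z_*-W')^{-2}b\,\big(1+O_P(\mu^{-1}n^{-1/2})\big).$$
Given $W'$, this quadratic form is a weighted sum of $n-1$ independent $\chi^2_1$ variables, with mean $(1+O(n^{-2/3}))/(\mu^2-1)$. The ratios of the weights are bounded, and they tend to $1$ if $\mu\to\infty$. Chebyshev's inequality and the central limit theorem give the claim.

For $\mathsf{PCA}(\alpha')$, put $\alpha_n=\lfloor\alpha'n\rfloor/n$. When $\alpha'\beta^2>1$, it is known that
$$\langle u,v\rangle^2=\frac{\alpha_n\beta^2-1}{\alpha_n\beta^2+\beta}+O_P(n^{-1/2}).$$
The limit is due to Paul (2007), and the fluctuations to Bao et al. (2022). This is the stated strength. ∎

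**Proof of Lemma 5.3.** Both laws will be rotation equivariant. It therefore suffices to compare the laws of
$$\Xi=\nu^2\sqrt{2n}\,(\langle w,v\rangle-m_\nu),$$
which do not depend on $v$. We treat an arbitrary deterministic sequence $\nu$ in the stated range. The conclusion then holds uniformly over that range, and hence for random $\nu$.

*The target.* Under $\mathsf{vMF}(\nu)$, the overlap $x=\langle w,v\rangle$ has log-density
$$\frac{nm_\nu x}{1-m_\nu^2}+\frac{n-3}2\log(1-x^2)+\text{const}.$$
As a function of $\Xi$, this is concave. Its derivative at $0$ is $O(n^{-1/2})$, and its second derivative is $-(1+m_\nu^2)/2+o(1)$ on compact sets. So $\Xi$ is within $o(1)$ of $N(0,2/(1+m_\nu^2))$ in total variation.

*The simulator.* Fix $\gamma>0$. Draw $Z\sim N(0,1)$ and a uniform unit vector $u'\perp u$. Output
$$w=\rho u+\sqrt{1-\rho^2}\,u',\qquad \rho=\frac{m_\nu}{m_\mu}+\frac{\gamma Z}{\nu^2\sqrt{2n}},$$
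with $\rho$ clipped to $[-1,1]$.

For bounded $Z$ we have $1-\rho^2\asymp\mu^{-3}$. Also $\langle u',v\rangle=O_P(\mu^{-1}n^{-1/2})$. Regard $\Xi$ as a function of $Z$, with $(u,u')$ fixed. Then
$$\Xi(0)=\frac{\nu^2m_\nu}{\mu^2m_\mu}\,\xi_n+O_P(\mu^{-1/2}),\qquad \Xi'(Z)=\gamma m_\mu+o_P(1),$$
the latter uniformly on compact sets. By a change of variables, $\Xi(Z)$ is within $o(1)$ of $\Xi(0)+\gamma m_\mu Z$ in total variation.

With $\gamma=1$, this last law is tight and has a bounded density, so it is contiguous to the Gaussian target. If $\mu\to\infty$, then $\Xi(0)$ converges in law to $N(0,1)$. Its Gaussian convolution therefore converges in total variation to $N(0,1+\gamma^2)$, while the target converges to $N(0,1)$. Let $\gamma\to0$ sufficiently slowly. ∎

**Proof of Lemma 5.4.** Let $P$ project onto the bottom $k$ eigenvectors of $J$. W.h.p. $v^\top PJv\le(j_-+\delta\Lambda)\|Pv\|^2$. Lemma 4.2 with $F=P$ then gives
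$$\big(\Lambda^2-\delta\Lambda+o_P(1)\big)\|Pv\|^2\le k/n+O_P(n^{-1/3}).$$
Since $\Lambda^2-\delta\Lambda=(\Lambda-\delta)^2+\delta(\Lambda-\delta)$ and $\Lambda=n^{o(1)}$, this projection succeeds w.h.p.

Now condition on the other observation and on $\langle u,v\rangle$. The component of $v$ orthogonal to $u$ has a uniform direction, and its squared length is $\mu^{-2}(1+O_P(n^{-1/2}))$. The range of any proposed $P$ contains a subspace of dimension $k-1$ orthogonal to $u$. Therefore
$$\|Pv\|^2\ge\frac{k}{n\mu^2}\big(1-O_P(n^{-1/2})\big).$$
This violates the requirement w.h.p., because $\mu\le\Lambda-2\delta$. ∎

## B Two Lemmas on Channels

### B.1 Notation

Put $L=\log n$. Let $\mathcal C_b$ be community $b$ and $n_b$ its size. Let $S\in\{0,1\}^{n\times K}$ be the membership matrix. The rows $D_i$ of $AS$ are the degree profiles. We write $|\cdot|$ for the largest modulus of an entry, and $C,c$ for positive constants independent of $n$.

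For $x\in\mathbb R_+^K$, define
$$I_a^t(x)=\sum_c\Big(x_c\log\frac{x_c}{td_{ac}}-x_c+td_{ac}\Big),\qquad \Delta^t_{ab}=I_b^t-I_a^t .$$
Then $I_a^t(x)=tI_a^1(x/t)$. The function $I_a^1$ is strictly convex and vanishes only at $d_a$, and $\Delta^t_{ab}(x)$ is linear in $(x,t)$.

We use two standard estimates. They hold both for $D_i$ in $\mathsf{Graph}(t)$ given $\sigma_i=a$, and for the Poisson vector with mean $tLd_a$.

- A value $z=O(L)$ has probability $n^{-I_a^t(z/L)+o(1)}$, uniformly.
- For a fixed closed set $E$, the set $LE$ has probability at most $n^{-\inf_EI_a^t+o(1)}$.

### B.2 From exchangeability to independence

**Lemma B.1.** *Let $R_1,\dots,R_K$ be laws on a finite set, and let the pairs $(\sigma_i,Z_i)$ be exchangeable. Suppose that, given some data that include $\sigma$, the $Z_i$ are independent with laws $(1+\phi_i)R_{\sigma_i}$. Suppose that w.h.p., for each $b$,*
$$\Big\|\sum_{i\in\mathcal C_b}\phi_i\Big\|^2+\sum_{i\in\mathcal C_b}\|\phi_i\|^2\le n^{1-c},$$
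*with norms in $L^2(R_b)$. Then $(\sigma,Z)$ is within $o(1)$ in total variation of the law under which, given $\sigma$, the $Z_i$ are independent with laws $R_{\sigma_i}$.*

*Proof.* Shuffling the outputs uniformly within each community does not change the law of $(\sigma,Z)$. Condition on the data. Apply the chain rule to the Kullback–Leibler divergence of the shuffled outputs in $\mathcal C_b$ from $R_b^{\otimes n_b}$.

By convexity, we may also condition each term on the indices already used. When $r$ indices remain, the next output has relative density $1+\frac1r\sum\phi_i$, the sum running over a uniform $r$-subset. The term is at most the expected $\chi^2$ divergence, which is at most
$$\Big\|\frac1{n_b}\sum_{\mathcal C_b}\phi_i\Big\|^2+\frac1{rn_b}\sum_{\mathcal C_b}\|\phi_i\|^2 .$$
The sum over $r$ is $O(Ln^{-c})$ w.h.p. Pinsker's inequality finishes the proof. ∎

### B.3 An exact garbling

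Fix $s<t$. Put $\zeta^a=\zeta+(t-s)d_a$ and $\delta_0=(t-s)\min_{a\ne b}I_b^1(d_a)>0$. Linearity and strict convexity give, for $a\ne b$,
$$\Delta^t_{ab}(\zeta^a)\ge\Delta^s_{ab}(\zeta)+\delta_0,\qquad I_a^t(\zeta^a)<I_a^s(\zeta)\ \text{ unless }\zeta=sd_a.\tag{1}$$

Choose constants in the following order.

1. Take an integer $M$ such that $\min_aI_a^s>2$ outside $[0,M-1]^K$.
2. Take $r>0$ such that the balls $|x-td_a|\le r$ are disjoint, and each $\Delta_{ab}$ changes by at most $\delta_0/4$ over distance $r$.
3. Take $\eta\in(0,\delta_0/10)$ such that $(s/t)(1+\eta)\le1-2\eta$ and
$$I_a^t(\zeta^a)\le I_a^s(\zeta)-4\eta\quad\text{for }\zeta\in[0,M]^K,\ |\zeta-sd_a|\ge r,\tag{2}$$
$$(1-s/t)\,I_a^t(x)\ge4\eta\quad\text{for }|x-td_a|\ge r.\tag{3}$$
4. Take $\kappa$, the reciprocal of an integer, such that each $I_a^s$ and $I_a^t$ changes by at most $\eta/20$ over distance $2\kappa$, on a fixed box containing all points used below.

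**Sources.** Let $\mathcal X=\{x\in\kappa\mathbb Z_+^K:\min_aI_a^t(x)\le1+\eta\}$. Add $K$ symbols to form the finite alphabet $\mathcal L=\mathcal X\cup\{\star_1,\dots,\star_K\}$. A *source* is a family of laws $Q_a$ on $\mathcal L$ with
$$|\log_nQ_a(x)+I_a^t(x)|\le\eta/10,\qquad Q_a(\star_a)\ge n^{-1-\eta},\qquad Q_b(\star_a)=0\ \ (b\ne a).$$

Fix a smooth partition of unity $(\psi_x)_{x\in\kappa\mathbb Z^K}$, with $\psi_x$ supported within $2\kappa/3$ of $x$. To *round* a point $X$ is to output $x$ with probability $\psi_x(X)$.

Let $X$ be either the Poisson vector with mean $tLd_a$, divided by $L$, or a vector within $o(1)$ of $D_1/L$ with probability $1-O(n^{-k})$ for every $k$. Write $\mathbb E_a$ for expectation given the label $a$, and put
$$Q_a(x)=(1-n^{-1-\eta})\,\mathbb E_a\psi_x(X),\qquad Q_a(\star_a)=1-Q_a(\mathcal X).\tag{4}$$
By the estimates of Section B.1, this is a source, and $Q_a(\star_a)=o(1/n)$.

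**Targets.** A *target* is a family of positive laws $R_a$ on a finite set $\Omega$. The set is partitioned into possibly empty cells $\Omega_\zeta$, indexed by $\zeta\in\kappa\mathbb Z^K\cap[0,M]^K$, such that:

- **(T1)** $|\log_n(R_a(\omega)/R_b(\omega))-\Delta^s_{ab}(\zeta)|\le\eta$ for $\omega\in\Omega_\zeta$;
- **(T2)** $R_a(\Omega_\zeta)\le n^{-I_a^s(\zeta)+\eta}$;
- **(T3)** $R_a(\Omega_\zeta)\ge n^{-I_a^s(\zeta)-\eta}$ whenever $\min_bI_b^s(\zeta)\le1-\eta$.

For example, the Poisson laws with means $sLd_a$, conditioned on $[0,ML]^K$, form a target. The cell of $\omega$ is given by the grid point nearest to $\omega/L$.

**Lemma B.2.** *For large $n$, every source and target admit laws $(T_\ell)_{\ell\in\mathcal L}$ on $\Omega$ such that, for every $b$,*
$$\sum_\ell Q_b(\ell)T_\ell=R_b,\qquad \sum_\ell Q_b(\ell)\,\chi^2(T_\ell\|R_b)\le Cn^{-\eta}.\tag{5}$$
*The construction commutes with relabelings of $\Omega$.*

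*Proof.* Call $(\zeta,a)$ *typical* if $|\zeta-sd_a|<r$. The *core* of $a$ is $\mathcal L_a=\{\star_a\}\cup\{x\in\mathcal X:|x-td_a|<r\}$.

*Step 1: a supplier for each atypical pair.* If $I_a^s(\zeta)>1+4\eta$, set $\ell(\zeta,a)=\star_a$. Otherwise let $\ell(\zeta,a)$ be a grid point nearest to $\zeta^a$, which lies in $\mathcal X$ by (2). For $\ell=\ell(\zeta,a)$, $b\ne a$ and $\omega\in\Omega_\zeta$,
$$\frac{R_a(\Omega_\zeta)}{Q_a(\ell)}\le n^{-\eta},\qquad \frac{Q_b(\ell)}{Q_a(\ell)}\cdot\frac{R_a(\omega)}{R_b(\omega)}\le n^{-\eta}.\tag{6}$$
The first bound follows from (T2) and (2), and the second from (T1) and (1).

*Step 2: the cores.* For typical $(\zeta,a)$, $\omega\in\Omega_\zeta$ and $b\neq a$,
$$Q_a(\mathcal L\setminus\mathcal L_a)\le Cn^{-\eta},\qquad Q_b(\mathcal L_a)\frac{R_a(\omega)}{R_b(\omega)}\le Cn^{-\eta}.\tag{7}$$
The first bound follows from (3). The second follows from (T1), because each grid point $x\in\mathcal L_a$ satisfies $I_b^t(x)\ge\Delta^t_{ab}(x)\ge\Delta^s_{ab}(\zeta)+\delta_0/2$.

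*Step 3: the other letters.* If $x$ lies in no core, let $\zeta$ be a grid point nearest to $sx/t$. Then $I_b^s(\zeta)\le(s/t)I_b^t(x)+\eta/20$ for every $b$, so (T3) applies to $\zeta$. Put $g_x=R_1(\cdot\mid\Omega_\zeta)$. By (T1) and (T3), $g_x/R_b\le n^{I_b^s(\zeta)+2\eta}$. Hence (3) gives, for every $b$,
$$Q_b(x)\,g_x/R_b\le n^{-\eta}.\tag{8}$$

*Step 4: solving the equations.* Introduce unknowns $w_a(\omega)\in[0,2]$. For $\omega\in\Omega_\zeta$, define
$$f_\ell(\omega)=\sum_{a:\ \ell(\zeta,a)=\ell}\frac{w_a(\omega)R_a(\omega)}{Q_a(\ell)},\qquad g^a(\omega)=w_a(\omega)R_a(\omega)\mathbf 1[(\zeta,a)\text{ typical}],$$
where the sum runs over atypical pairs. Set $g_\ell=g^a$ for $\ell\in\mathcal L_a$, and put
$$e_\ell=f_\ell(\Omega),\qquad T_\ell=f_\ell+(1-e_\ell)g_\ell .$$
By (6), $e_\ell\le Cn^{-\eta}$. By (6)–(8),
$$\frac{\sum_\ell Q_b(\ell)T_\ell(\omega)}{R_b(\omega)}=w_b(\omega)+\mathcal E_{b,\omega}(w),$$
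where $\mathcal E_{b,\omega}$ is a polynomial of degree at most two whose coefficients have total modulus at most $Cn^{-\eta}$. The main term comes from the supplier if $(\zeta,b)$ is atypical, and from the core of $b$ otherwise.

Thus $w\mapsto1-\mathcal E(w)$ is a contraction of $[0,2]^{[K]\times\Omega}$ in the maximum norm. Its unique fixed point gives the first identity in (5). Summing that identity over $\omega$ yields, for every $b$,
$$\sum_a\Big[\sum_{\ell\in\mathcal L_a}Q_b(\ell)(1-e_\ell)\Big]\big(g^a(\Omega)-1\big)=0.$$
The bracketed matrix is $I+o(1)$. So $g^a(\Omega)=1$, and each $T_\ell$ is a probability law.

*Step 5: the divergence.* The mean minimizes squared error, so it suffices to bound
$$\sum_\ell Q_b(\ell)\sum_\omega\frac{(T_\ell(\omega)-g^b(\omega))^2}{R_b(\omega)}.$$
For $f\ge0$ we have $Q_b(\ell)\sum_\omega f^2/R_b\le f(\Omega)\max_\omega Q_b(\ell)f/R_b$. Also $\sum_\omega(g^b)^2/R_b\le2$. We bound the pieces of $T_\ell-g^b$ separately.

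- For $f_\ell$, the maximum is at most $1$ and the mass is $O(n^{-\eta})$.
- For $\ell\in\mathcal L_b$, the only other piece is $-e_\ell g^b$, which contributes $O(n^{-2\eta})$.
- For $\ell\notin\mathcal L_b$, the piece $(1-e_\ell)g_\ell$ has maximum $O(n^{-\eta})$ by (7) and (8). The piece $g^b$ contributes at most $2Q_b(\ell)=O(n^{-\eta})$. ∎

## C Entrywise Behavior and Fluctuations of Eigenvectors

Consider $\mathsf{Graph}(t)$, and let $U$ be the matrix of the top $K$ eigenvectors. Put $X=\hat AS/L$, $A^*=(tL/n)SBS^\top$ and $G(z)=(z-A)^{-1}$.

When the communities have sizes $(\pi_a+o(1))n$, the nonzero eigenvalues of $A^*$ have moduli in $[2c_1L,c_2L/2]$ for some constants $c_1,c_2>0$. Contour integrals run over the boundary of the annulus $c_1L\le|z|\le c_2L$.

**Lemma C.1.** *For every $k$ there is $C$ such that the following hold with probability $1-O(n^{-k})$.*

*(i) $|n_a-\pi_an|\le L\sqrt n$, all degrees are at most $CL$, and $\|A-A^*\|\le C\sqrt L$.*

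*(ii) On the contour, $\|G(z)\|\le C/L$ and $|G(z)S|\le C/L$.*

*(iii) $|X_i-D_i/L|\le C/\log L$ for all $i$.*

*(iv) $|U|\le C/\sqrt n$, and the singular values of $U^\top S$ are at least $\sqrt n/C$.*

*Proof.* Part (i) consists of Chernoff bounds and Theorem 5 of Hajek, Wu and Xu (2016).

Let $a_i$ be column $i$ of $A$. Let $A^{(i)}$ be $A$ with row and column $i$ set to zero, and let $G^{(i)}$ be its resolvent. By (i), $\|A^{(i)}-A^*\|\le C\sqrt L$. So $A$ and $A^{(i)}$ each have exactly $K$ eigenvalues in the annulus, and their resolvents have norm at most $C/L$ on the contour. By the resolvent identity, their spectral projections $P$ and $P^{(i)}$ are within $C/\sqrt L$ of the projection onto the columns of $S$.

Let $m$ exceed a large constant. Take a set of at most $n/m^2$ vertices, chosen independently of $a_i$ given $\sigma$. By the Chernoff bound, with probability $1-n^{-k-3}$,
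$$i\text{ has at most }CL/\log m\text{ neighbors in this set.}\tag{9}$$
If a vector $w$ is independent of $a_i$ given $\sigma$, splitting its entries at the level $m\|w\|/\sqrt n$ gives
$$|a_i^\top w|\le CL\big(m\|w\|/\sqrt n+|w|/\log m\big).\tag{10}$$

Fix a column $\mathsf s$ of $S$, and put $p=G\mathsf s$ and $p^{(i)}=G^{(i)}\mathsf s$. The resolvent identity gives $p_j=p^{(i)}_j+(G^{(i)}a_i)_j\,p_i$ for $j\ne i$. Since $\|a_i\|^2\le CL$, it follows that
$$|p^{(i)}|\le2|p|+C/L,\qquad a_i^\top p=a_i^\top p^{(i)}+O(|p_i|).\tag{11}$$
Also $zp_i=\mathsf s_i+a_i^\top p$ and $\|p^{(i)}\|\le C\sqrt n/L$. Applying (10) to $p^{(i)}$ for every $i$ gives
$$|p|\le Cm/L+C|p|/\log m.$$
Taking $m$ to be a large constant proves (ii) on a $1/n$-net of the contour. The bound $\|G'(z)\|\le C/L^2$ extends it to the whole contour.

Integrating (11) gives $(\hat A\mathsf s)_i=a_i^\top P^{(i)}\mathsf s+O(1)$. The vector $w=P^{(i)}\mathsf s-\mathsf s$ satisfies $|w|\le C$ and $\|w\|\le C\sqrt{n/L}$. Now (10) with $m=L^{1/4}$ proves (iii).

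Finally, $\|PS-S\|=o(\sqrt n)$ bounds the singular values of $U^\top S$. The bound on $|U|$ follows from $U=\hat AS(U^\top S)^{-1}\operatorname{diag}(\lambda_k)^{-1}$ and $|\hat AS|\le CL$. ∎

**Lemma C.2.** *Let $\psi$ be smooth and compactly supported, and let $\mathcal N$ be a neighborhood of its support. Put $\mathcal I=\{i\in\mathcal C_b:D_i/L\in\mathcal N\}$. For every $k$,*
$$\operatorname{Var}\sum_{i\in\mathcal C_b}\psi(X_i)\le CL\,\mathbb E|\mathcal I|+O(n^{-k}).$$

*Proof.* Call the sum $\Psi$. For a vertex $j$, use primes for the objects obtained by resampling $\sigma_j$ and all edges at $j$. The Efron–Stein inequality gives
$$\operatorname{Var}\Psi\le\tfrac12\sum_j\mathbb E(\Psi-\Psi')^2.$$
Here the edges are generated from independent uniform variables. By the Hoeffding decomposition, the inequality holds for overlapping blocks that cover all the variables. At a cost $O(n^{-k})$, we assume that both samples satisfy Lemma C.1.

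The resolvent identity gives
$$X'-X=\frac1{2\pi\mathrm iL}\oint z\,G(z)V(z)\,dz,\qquad V=(A'-A)(z-A')^{-1}S'+S'-S.$$
The nonzero rows of $V$ lie in the set $\mathcal R_j$ consisting of $j$ and its old and new neighbors. By Lemma C.1(ii), row $j$ is $O(1)$ and the other rows are $O(1/L)$. Hence $\|V\|_F\le C$ and $\|X'-X\|_F\le C$.

By Lemma C.1(iii), a vertex $i\ne j$ outside $\mathcal I$ contributes to neither sum. Let $Y$ have rows $\mathbf 1[i\in\mathcal I]\nabla\psi(X_i)$. Taylor's theorem gives
$$|\Psi'-\Psi|\le C\mathbf 1[j\in\mathcal I\cup\mathcal I']+|\langle Y,X'-X\rangle|+C\sum_{i\in\mathcal I}\|X_i'-X_i\|^2.$$

Let $\chi_l$ be the average over the contour of
$$L^2\Big(\|(GY)_l\|^2+\sum_{i\in\mathcal I}|G_{il}|^2\Big).$$
It depends only on the original sample, and $\sum_l\chi_l\le C|\mathcal I|$. By Cauchy–Schwarz and the two Frobenius bounds,
$$(\Psi'-\Psi)^2\le C\mathbf 1[j\in\mathcal I\cup\mathcal I']+C\sum_{l\in\mathcal R_j}\chi_l.$$
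Given the original sample, each $l$ belongs to $\mathcal R_j$ for $O(L)$ values of $j$ in expectation. Summing over $j$ proves the lemma. ∎

## D Proofs for the SBM

### D.1 Proof of Proposition 5.5

*Step 1: naming the clusters.* Approximate $k$-means on the rows of $U$ w.h.p. misclassifies $o(n)$ vertices, up to a permutation of the labels (Lei and Rinaldo, 2015). The cluster sizes and the block averages of $\hat A$ then estimate $\pi$ and $B$ consistently, up to that permutation. Naming the clusters to match $(\pi,B)$ is therefore correct up to an element of $\mathrm{Aut}$. We order the vertices at random beforehand, so the procedure is equivariant.

Apply an independent uniform element of $\mathrm{Aut}$ to the names. The result agrees w.h.p. with $\tau\circ\sigma$ on $n-o(n)$ vertices, where $\tau\in\mathrm{Aut}$ is uniform and independent of $(\sigma,A)$. Condition on $\tau$ and rename $\tau\circ\sigma$ as $\sigma$, which does not change the model. We now have a membership matrix $\tilde S$ with $\|\tilde S-S\|_F=o(\sqrt n)$.

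*Step 2: calibration.* By Lemma C.1(iv),
$$\hat A\tilde S/L=X\Gamma_0,\qquad \Gamma_0=(U^\top S)^{-1}U^\top\tilde S=I+o(1).$$

Fix a smooth, compactly supported map $\varphi$ from $\mathbb R^K$ to row vectors, equal to the $a$-th unit vector near $td_a$. Put
$$\Xi(X)=\frac1n\sum_i\varphi(X_i)^\top X_i,\qquad \bar\Xi=\mathbb E\,\Xi(X).$$
The matrix $\bar\Xi$ depends only on the model, and it converges to the invertible matrix $(t\pi_ad_{ac})$. By Lemma C.2, $\Xi(X)=\bar\Xi+O_P(\sqrt{L/n})$.

Starting from $\tilde X=X\Gamma_0$, repeat the update $\tilde X\leftarrow\tilde X\,\Xi(\tilde X)^{-1}\bar\Xi$ a total of $\lceil L\rceil$ times. All but $o(n)$ rows of $X$ lie well inside the regions where $\varphi$ is constant. So for $\Gamma$ in a fixed neighborhood of $I$,
$$\Xi(X\Gamma)=(\Xi(X)+E)\Gamma,\qquad \|E\|\le o(1)\,\|\Gamma-I\|.$$
An update therefore replaces $\Gamma$ by $(\Xi(X)+E)^{-1}\bar\Xi$. The distance of this matrix from $I$ is at most $o(1)\|\Gamma-I\|+C\|\Xi(X)-\bar\Xi\|$. At the end, w.h.p.,
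$$|\tilde X-X|\le CL/\sqrt n.\tag{12}$$

*Step 3: rounding and garbling.* Let $Q$ be the source (4) built from $X_1$. Let $R$ be the conditioned Poisson target, and let $T$ be given by Lemma B.2. Round each $\tilde X_i$ to a letter $x$, and draw $Z_i\sim T_x$. W.h.p. $\min_aI_a^t(D_i/L)\le1+\eta/2$ for all $i$, in which case the rounding stays in $\mathcal X$.

Put $N_{bx}=\sum_{i\in\mathcal C_b}\psi_x(\tilde X_i)$ and $N_{b\star_b}=0$. We claim that w.h.p., for every $\ell\in\mathcal X\cup\{\star_b\}$,
$$N_{b\ell}+\big(N_{b\ell}-n_bQ_b(\ell)\big)^2\le n^{1+\eta/2}Q_b(\ell).\tag{13}$$
For $\ell=\star_b$, this holds because $nQ_b(\star_b)\le1$.

For $x\in\mathcal X$, define $\mathcal I$ as in Lemma C.2, with $\mathcal N$ the $\kappa$-ball around $x$. Then $N_{bx}\le|\mathcal I|$ w.h.p., and $\mathbb E|\mathcal I|\le n^{1+\eta/5}Q_b(x)$. The deviation in (13) has three parts.

- By (12), replacing $\tilde X$ with $X$ changes $N_{bx}$ by at most $CL|\mathcal I|/\sqrt n\le CL\sqrt{|\mathcal I|}$.
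- By Lemma C.2, the resulting sum has variance at most $CLn^{1+\eta/5}Q_b(x)$.
- Its mean differs from $n_bQ_b(x)$ by at most $CL\sqrt n\,Q_b(x)$.

Markov's and Chebyshev's inequalities now give (13).

Put $\phi^\ell=T_\ell/R_b-1$. By (5), $\sum_\ell Q_b(\ell)\phi^\ell=0$ and $Q_b(\ell)\|\phi^\ell\|^2\le Cn^{-\eta}$. For $i\in\mathcal C_b$, the conditional law of $Z_i$ is $(1+\phi_i)R_b$, where $\phi_i=\sum_x\psi_x(\tilde X_i)\phi^x$. Therefore
$$\sum_{i\in\mathcal C_b}\phi_i=\sum_\ell\big(N_{b\ell}-n_bQ_b(\ell)\big)\phi^\ell,\qquad \sum_{i\in\mathcal C_b}\|\phi_i\|^2\le\sum_\ell N_{b\ell}\|\phi^\ell\|^2.$$
By (13), the hypothesis of Lemma B.1 holds. Each $R_b$ is within $o(1/n)$ of the unconditioned Poisson law. Undoing the renaming by $\tau$ gives $\mathsf{Poi}(s)$. ∎

### D.2 Proof of Proposition 4.5

Let $A$ be $\mathsf{Graph}(s)$. As in Lemma 4.3, we generate additional observations using the signal. We then show that they have almost the law of a memoryless channel, and that they are almost sufficient.

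*Step 1: linearizing the likelihood.* Identify a labeling with its indicator vector $x\in\{0,1\}^{nK}$, and let $x^*$ correspond to $\sigma$. Put $p_{ab}=sB_{ab}L/n$, $H_{ab}=\log(B_{ab}/(1-p_{ab}))$ and $H'_{ab}=\log(1-p_{ab})$. Define
$$J=A\otimes H+(\mathbf 1\mathbf 1^\top-I)\otimes H',\qquad J_0=\hat A\otimes H+\mathbf 1\mathbf 1^\top\otimes H'.$$
The likelihood is proportional to $\exp(\frac12x^\top Jx)$. Let $\vartheta=1+\|J-J_0\|$, which is $O(\sqrt L)$ w.h.p., and let $F=J-J_0+\vartheta I$.

Generate two conditionally independent observations.

- A vector $g\sim N(Fx^*,F)$.
- A labeling $\hat\sigma$, obtained by replacing each label with a uniform one with probability $\delta=L^{-3}$.

Write $\mathcal O=(A,g,\hat\sigma)$. Let $\hat x$ have blocks $(e_{\hat\sigma_i}-\delta\mathbf 1/K)/(1-\delta)$. Given $(\sigma,A)$, the blocks of $\hat x-x^*$ are independent and centered, with second moments $O(\delta)$.

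Since $\|x\|^2=n$, the posterior given $\mathcal O$ is proportional to $\exp(\langle h,x\rangle+\Upsilon(x))$, where
$$h=g+J_0\hat x+\big(\log[\pi_a\mathbb P(\hat\sigma_i\mid\sigma_i=a)]\big)_{i,a},\qquad \Upsilon(x)=\tfrac12(x-\hat x)^\top J_0(x-\hat x).$$
Let $q=\bigotimes_iq_i$ be the product law proportional to $e^{\langle h,x\rangle}$.

By Lemma C.1(iv), the rows of $J_0$ have norm $O(L/\sqrt n)$. So w.h.p. every entry of
$$h-Jx^*=\vartheta x^*+(g-Fx^*)+J_0(\hat x-x^*)+O(\log L)$$
is $o(L)$. Evaluating $Jx^*$, we obtain, uniformly in $i$,
$$\log_n\big(q_i(a)/q_i(b)\big)=\Delta^s_{ab}(D_i/L)+o(1).\tag{14}$$
All but a polynomially small fraction of the vertices have $D_i/L$ close to $sd_{\sigma_i}$. Hence, for some $c\in(0,1/2)$, w.h.p.
$$\sum_i\big(1-q_i(\sigma_i)\big)\le n^{1-c}.\tag{15}$$

*Step 2: the posterior is close to $q$.* The matrix $V=[\sqrt n\,U,\mathbf 1]\otimes I_K$ has bounded entries and a bounded number of columns. Moreover,
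$$|\Upsilon(x)|\le\frac{CL}n\,\|V^\top(x-\hat x)\|^2.$$
Put $w=\sqrt n/L$ and $\mathcal W_j=\{x:\|V^\top(x-\hat x)\|\le jw\}$. Then $\Upsilon=o(1)$ on $\mathcal W_3$. W.h.p. $x^*\in\mathcal W_1$, so the posterior mass of $\mathcal W_1$ is $1-o_P(1)$.

Let $\bar x$ be the mean of $q$, and put $\rho=\|V^\top(\bar x-\hat x)\|$. By (15), $\rho\le Cn^{1-c}$, and $V^\top x$ has total variance at most $Cn^{1-c}$ under $q$. If $\rho>2w$, then Bernstein's and Jensen's inequalities give
$$q(\mathcal W_1)\le Ce^{-\rho^2/(Cn^{1-c})},\qquad \mathbb E_qe^{\Upsilon}\ge e^{-CL(\rho^2+n^{1-c})/n}.$$
These bounds would make the posterior mass of $\mathcal W_1$ equal to $o(1)$. So $\rho\le2w$ w.h.p., and then $q(\mathcal W_3)=1-o(1)$ by Chebyshev's inequality.

Both laws concentrate on $\mathcal W_3$, where their ratio is asymptotically constant. Their total variation distance is thus $o_P(1)$. Let $\tilde{\mathbb P}$ be the law in which $\mathcal O$ has its true marginal and $\sigma$ is drawn from $q$. We have shown that $\tilde{\mathbb P}$ is within $o(1)$ of the true law $\mathbb P$.

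*Step 3: the vertices form a target.* Put
$$\Omega=[n],\qquad \tilde n_a=\sum_iq_i(a),\qquad R_a(i)=q_i(a)/\tilde n_a.$$
By (15), $\tilde n_a=(\pi_a+o(1))n$. Let $\hat S$ be the membership matrix of $\hat\sigma$. Place $i$ in the cell of the grid point nearest to $(A\hat S)_i/L$. All these objects are functions of $\mathcal O$.

By (9), $(A\hat S)_i=D_i+o(L)$ uniformly. Also $|D_i|\le(M-1)L$ for all $i$ w.h.p. So (14) gives (T1).

By Markov's inequality, w.h.p. at most $n^{1-I_b^s(\zeta)+\eta/10}$ vertices of $\mathcal C_b$ lie in $\Omega_\zeta$. Each has $q_i(a)\le n^{\Delta^s_{ab}(\zeta)+\eta/5}$ by (14). Summing over $b$ gives (T2).

For (T3), let $b$ minimize $I_b^s(\zeta)$, and suppose that the minimum is at most $1-\eta$. Consider the first $\lfloor n/L\rfloor$ vertices, and condition on the other labels. The profiles of these vertices into the remaining vertices are independent. Each equals $\lfloor L\zeta\rfloor$ with probability at least $n^{-I_b^s(\zeta)-o(1)}$. By (9), the omitted edges change each profile by $o(L)$. Thus w.h.p.
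$$|\Omega_\zeta|\ge n^{1-I_b^s(\zeta)-\eta/10}.$$
By (14) and the choice of $b$, each $i\in\Omega_\zeta$ has $q_i(a)\ge n^{\Delta^s_{ab}(\zeta)-\eta/5}$. This gives (T3).

*Step 4: running the garbling backwards.* Let $Q$ be the source (4) built from the Poisson laws at density $t$, and let $T$ be given by Lemma B.2. Given $(\sigma,\mathcal O)$, draw independent letters $\ell_i$ with probabilities
$$Q_{\sigma_i}(\ell)\,T_\ell(i)/R_{\sigma_i}(i).$$
These sum to one by (5). If $R$ is not a target, draw $\ell_i$ from $Q_{\sigma_i}$ instead. The pairs $(\sigma_i,\ell_i)$ are exchangeable.

Put $\phi_i^b(\ell)=T_\ell(i)/R_b(i)-1$, viewed in $L^2(Q_b)$. By (5),
$$\sum_iq_i(b)\phi_i^b=0,\qquad \sum_iq_i(b)\|\phi_i^b\|^2\le Cn^{1-\eta}.$$
Under $\tilde{\mathbb P}$, the labels are independent given $\mathcal O$. So both terms in the hypothesis of Lemma B.1 have conditional expectation at most $Cn^{1-\eta}$. The hypothesis therefore holds w.h.p. under $\tilde{\mathbb P}$, and hence under $\mathbb P$. We conclude that $(\sigma,\ell)$ is within $o(1)$ of the memoryless channel $Q$.

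*Step 5: sufficiency of the letters.* Under $\tilde{\mathbb P}$, given $(\mathcal O,\ell)$ with $R$ a target, the labels are independent with weights
$$q_i(a)\,\frac{Q_a(\ell_i)T_{\ell_i}(i)}{R_a(i)}\ \propto\ \tilde n_aQ_a(\ell_i).$$
Let $p(a\mid\ell_i)\propto\pi_aQ_a(\ell_i)$ be the posterior for the memoryless channel. We have $\tilde n_a/n=\pi_a+O_P(n^{-1/2})$, because $n_a$ is within $O_P(\sqrt n)$ of both $\tilde n_a$ and $\pi_an$. The Kullback–Leibler divergence between the two product posteriors is therefore
$$O_P(1/n)\sum_i\Big(1-\max_ap(a\mid\ell_i)\Big).$$
This is $o_P(1)$, since the Bayes error of $Q$ is $O(n^{-\eta})$ by (7).

Up to $o(1)$ in total variation, we may therefore generate $(\sigma,A)$ as follows. Draw $(\sigma,\ell)$ from the memoryless channel $Q$, and then draw $A$ from $\tilde{\mathbb P}(A\mid\ell)$. The second step does not use $\sigma$.

By (4), rounding the Poisson vectors divided by $L$ produces the letters, again up to $o(1)$. The hidden $\tau\in\mathrm{Aut}$ in $\mathsf{Poi}(t)$ is harmless, because $\sigma$ and $\tau\circ\sigma$ give the same law to the graph. ∎
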